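# Sampling Schemes below the Group Testing Bound for Monotone Functions of Few Coordinate Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Foucart showed that the at most $s$ active variables of a coordinatewise increasing function of $N$ variables can be found from $O(s^2\log^2 N)$ explicit nonadaptive point evaluations. The best group testing designs reduce this number to $O(s^2\log N)$, and no such design goes below order $s^2\log N/\log s$. This note shows that the sampling problem is strictly easier than group testing. When $N$ is large in terms of $s$, its nonadaptive sample complexity is of order $s^2\log N/\log\log N$, with absolute constants in both directions, and the recovery takes time $N^{o(1)}$. An explicit scheme, computable in nearly linear time, uses $O(s^3\log N/\log\log N)$ points. The adaptive sample complexity is also determined for large $N$.

*Key words and phrases:* active variables, monotone functions, nonadaptive sampling, group testing, functional dependencies.

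*AMS classification:* 65D15, 41A63, 05D40.

## 1 Introduction

This note concerns a monotone version of a problem of DeVore, Petrova, and Wojtaszczyk [7]. Let $\mathcal M_{s,N}$ be the class of functions

$$F(x)=f(x_S),\qquad x\in[0,1]^N,\tag{1}$$

where $S\subseteq[1:N]$ has size at most $s$, $x_S=(x_j)_{j\in S}$, and $f$ is strictly increasing in each of its variables. Neither $f$ nor the set $S$ of active variables is known. The task is to find $S$ from samples $y_i=F(x^{(i)})$, $i\in[1:m]$.

We write $m_{\rm nonada}(s,N)$ for the least $m$ such that one list of $m$ points determines $S$ for every $F\in\mathcal M_{s,N}$. We write $m_{\rm ada}(s,N)$ when each point may depend on the earlier samples. Throughout, $s\ge2$, $N\ge s^2$, $\log$ is in base 2, and $c$, $C$, and all implied constants are absolute.

Foucart [9] reduced this task to group testing. His main theorem achieves recovery from $O(s^2\log^2N)$ explicit nonadaptive samples by solving a linear feasibility problem, with a test matrix that goes back to Kautz and Singleton [13]. In terms of $s$ and $\log N$, the best known bounds from this reduction are

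$$m_{\rm ada}(s,N)\le Cs\log N,\qquad m_{\rm nonada}(s,N)\le Cs^2\log N.\tag{2}$$

The second is attained by the explicit designs of Porat and Rothschild [15], and it is compatible with sublinear-time recovery [12, 14]. The reduction cannot give much more, since nonadaptive group testing needs at least $cs^2\log N/\log s$ tests [8, 10].

A sample, however, is a real number, whereas a test returns one bit. This raises two questions. Can the additional information be used when $f$ is unknown? And which lower bounds remain valid for arbitrary evaluation points?

We answer both questions for large $N$ by proving that

$$m_{\rm ada}(s,N)\asymp\frac{s\log N}{\log\log N},\qquad m_{\rm nonada}(s,N)\asymp\frac{s^2\log N}{\log\log N}\qquad\text{when }\log\log N\ge s^2.\tag{3}$$

Our nonadaptive upper bound applies in a wider range. It improves on (2) by an unbounded factor whenever $s=(\log N)^{o(1)}$, and it falls below the group testing *lower* bound once $\log\log N\ge C\log^{3/2}s$.

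Section 2 explains what the reduction discards, and Section 3 treats the adaptive setting. Section 4 contains the main theorem, followed by the relevant matrix property, two sampling schemes, a recovery algorithm, and the lower bounds.

## 2 Monotonicity Assumption — Departure from Group Testing

With $\mathbb 1_R$ denoting the indicator vector of $R\subseteq[1:N]$, the reduction of [9] rests on the following consequence of strict monotonicity:

$$F(\mathbb 1_R)>F(0)\iff R\cap S\ne\emptyset.\tag{4}$$

Each sample is thus compared with $F(0)$ only. We shall compare the samples with one another, which uses strict monotonicity away from the origin as well.

The benefit is easy to see with one active variable. Let $N=m!$, and let the sequences $(x^{(1)}_j,\dots,x^{(m)}_j)$, $j\in[1:N]$, be all the arrangements of $m$ distinct numbers. The order of the samples then reveals the active variable, and $m\asymp\log N/\log\log N$.

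With several active variables, the order of the samples depends on $f$. Two facts hold for every $f$, though. Points that agree on $S$ give equal samples, and points that differ in exactly one coordinate of $S$ give different samples. Accordingly, we say that a set $T\subseteq[1:N]$ *explains* the samples if

$$x^{(i)}_T=x^{(i')}_T\ \Longrightarrow\ y_i=y_{i'}\qquad\text{for all }i,i'\in[1:m].\tag{5}$$

Our nonadaptive method looks for the smallest such set.

Comparisons between queries that agree on a candidate set also occur in the nonadaptive learning of Boolean functions of few variables [5], where each answer is again one bit. Real-valued outcomes are used in tropical group testing [16], where the response rule is known. The recovery of sparse monotone functions from noisy random samples is studied in [11].

## 3 Monotonicity Assumption — Adaptive Setting

This section proves that

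$$c\,\frac{s\log N}{\log(s\log N)}\le m_{\rm ada}(s,N)\le C\,\frac{s\log N}{\log\log N},\tag{6}$$

which gives the first half of (3).

For the upper bound, put $q=\lceil\sqrt{\log N}\rceil$ and $n=\lceil\log_qN\rceil$. After adding inactive variables, split $[1:q^n]$ recursively into $q$ equal blocks, forming a tree of depth $n$. Call a block $R$ *live* if it meets $S$. Its *table* is the sequence $\phi_R(a)=F(\frac aq\mathbb 1_R)$, $a\in[1:q]$, which is strictly increasing when $R$ is live. We first sample $F(0)$ and the table of the root, and we stop if the root is not live.

Given a live block $R$ with known table and with children $R_1,\dots,R_q$, we sample $y=F(\sum_a\frac aq\mathbb 1_{R_a})$. If $R_a$ is the only live child, then $y=\phi_R(a)$. At most one $a$ satisfies this equation, and a single test (4) on $R\setminus R_a$ decides whether $R_a$ is indeed the only live child. If it is, then $R_a$ has the same table as $R$. Otherwise $R$ has at least two live children. We then find them with $q$ tests and sample their tables.

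There are at most $s$ live blocks per level. At most $s-1$ blocks have several live children, and these blocks have at most $2(s-1)$ live children in total. Hence we use at most $1+q+2sn+3(s-1)q$ samples, which proves the upper bound.

For the lower bound, an adversary keeps track of the sets $S$ of size $s$ that are consistent with its answers for some $f$. At each query, the previous answers cut $\mathbb R$ into at most $2m$ cells, namely these answers and the complementary open intervals. For each consistent $S$, choose a consistent function and record the cell containing its value at the new point. The adversary answers with any number in the most popular cell.

Every set that recorded this cell remains consistent, because its function can be composed with an increasing bijection of $\mathbb R$ fixing the previous answers. Successful recovery therefore requires $(2m)^m\ge\binom Ns\ge N^{s/2}$, and (6) follows.

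## 4 Monotonicity Assumption — Nonadaptive Setting

The main result is stated in terms of

$$L:=\log\log N,\qquad\gamma:=\min\Big\{L,\ \frac{L^2}{\log^2s}\Big\}.$$

In running times, an arithmetic operation, an equality test between samples, and an access to a coordinate of a stored evaluation point each have unit cost.

**Theorem 1.** Let $s\ge2$ and $N\ge s^2$.

**(i)** If $L\ge70\log s$, then the active variables of every $F\in\mathcal M_{s,N}$ can be recovered from

$$m\le C\,\frac{s^2\log N}{\gamma}$$

nonadaptive samples. The evaluation points can be computed deterministically in time $N^{O(s)}$. They can also be drawn at random in time $N\log^{O(1)}N$, and they then work for all $F$ simultaneously with probability at least $1-2/N$.

**(ii)** If $L\ge200\,s\log s$, then recovery is possible from

$$m\le C\,\frac{s^3\log N}{\log\log N}$$

nonadaptive samples at points computed deterministically in time $N\log^{O(1)}N$.

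**(iii)** In both cases, the recovery takes time $2^{O((\log N)^{2/3})}=N^{o(1)}$.

**(iv)** Conversely,

$$m_{\rm nonada}(s,N)\ge c\,\frac{s^2\log N}{\log\log N}\qquad\text{if }L\ge s^2,\tag{7}$$

$$m_{\rm nonada}(s,N)\ge c\,\frac{s^2\log N}{\log^2(s\log N)\,\log s}\qquad\text{in all cases.}\tag{8}$$

Since $\gamma=L$ when $L\ge\log^2s$, part (i) and (7) give the second half of (3).

The improvement is asymptotic, and the constants have not been optimized. When $L=O(\log s)$, we do not improve the order in (2), but (8) shows that at most a factor $O(\log^3s)$ could be saved there. We do not know whether a deterministic construction in nearly linear time can avoid the extra factor $s$ in (ii).

Subsection 4.1 translates the problem into a property of matrices, and Subsection 4.2 constructs matrices with this property. Parts (i)–(iii) are proved in Subsection 4.3 and part (iv) in Subsection 4.4.

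### 4.1 Sampling matrices and their properties

The *sampling matrix* $X\in[0,1]^{m\times N}$ has the evaluation points as its rows. The property needed for recovery is that of being

**$s$-identifying:** any two functions in $\mathcal M_{s,N}$ that agree on the rows of $X$ have the same active variables.

The role of disjunctiveness is played by the property of being

**$d$-irredundant:** for every $T\subseteq[1:N]$ with $|T|\le d$ and every $\ell\notin T$, there are two rows of $X$ that agree on $T$ and differ at $\ell$.

Equivalently, no column is an entrywise function of at most $d$ other columns. In database terminology, $X$ has no short nontrivial functional dependency; such dependencies were studied for random tables in [6].

A $d$-disjunct test matrix with a zero row appended is $d$-irredundant, with the zero row serving as one of the two rows. Irredundancy depends only on which entries of a column are equal. We may therefore work over any finite alphabet, embedded in $[0,1]$ afterwards.

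The two properties are related as follows. The proof is in the appendix.

**Proposition 2.** For a sampling matrix,

$$(2s-1)\text{-irredundant}\ \underset{(a)}{\Longrightarrow}\ s\text{-identifying}\ \underset{(b)}{\Longrightarrow}\ (s-1)\text{-irredundant}.$$

Moreover, for a $(2s-1)$-irredundant matrix, the active set of any $F\in\mathcal M_{s,N}$ is the unique smallest set that explains its samples.

### 4.2 Sampling schemes

We start with a random construction. A random row in group testing typically contains about one active variable. Here a row may contain many, and its nonzero entries take many values. The derandomization is the usual method of conditional expectations, as used for related designs in [4].

**Proposition 3.** Let $d,k\ge1$ be integers, put $\kappa=\min\{k,d\}$, and suppose that

$$7\kappa\,(k+2+\log d)\le\log\log N.\tag{9}$$

Put $q=2^{k+1}$, $p=\kappa/d$, and $m=\lceil16d^2\log N/(k\kappa)\rceil$. Let $X$ be an $m\times N$ matrix with independent entries, equal to $0$ with probability $1-p$ and to each of $1,\dots,q$ with probability $p/q$. Then $X$ is $d$-irredundant with probability at least $1-2/N$. A $d$-irredundant matrix of this size can also be found deterministically in time $N^{O(d)}$.

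*Proof.* Call a word in $[0:q]^d$ *light* if it has at most $6\kappa$ nonzero entries. There are at most $(1+dq)^{6\kappa}$ light words. Since $\log(1+dq)\le k+2+\log d$, condition (9) shows that the number of maps $g$ from light words to $[0:q]$ is at most

$$(q+1)^{(1+dq)^{6\kappa}}\le2^{(1+dq)^{7\kappa}}\le N.\tag{10}$$

For every such $g$, every $T$ of size $d$, and every $\ell\notin T$, consider the following events.

- $\mathcal A_\ell$: column $\ell$ has fewer than $pm/2$ nonzero entries.
- $\mathcal B_{T,\ell,g}$: the event $\mathcal A_\ell$ does not occur, and for every $i$ with $X_{i,\ell}\ne0$, either $X_{i,T}$ is not light or $X_{i,\ell}=g(X_{i,T})$.

If none of these events occurs, then $X$ is $d$-irredundant. Indeed, since $N>d$, a column that is a function of at most $d$ others is also a function of exactly $d$ others.

If $\kappa=d$, then $\mathcal A_\ell$ is impossible. Otherwise $\kappa=k<d$, so $pm\ge16\log N$, and Chernoff's inequality gives

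$$\mathbb P(\mathcal A_\ell)\le e^{-pm/8}\le N^{-2}.$$

Next, $X_{i,T}$ is always light if $\kappa=d$. Otherwise, the probability that it is not light is at most

$$\binom d{6k}p^{6k}\le(e/6)^{6k}\le1/q.$$

Now condition on the support of column $\ell$. The rows remain independent, and each nonzero $X_{i,\ell}$ is uniform on $[1:q]$ and independent of $X_{i,T}$. Each row of the support therefore meets the requirement in $\mathcal B_{T,\ell,g}$ with probability at most $2/q=2^{-k}$. Thus

$$\mathbb P(\mathcal B_{T,\ell,g})\le2^{-kpm/2}\le N^{-8d}.$$

By (10), the expected number of events that occur is at most

$$N\cdot N^{-2}+N^{d+2}\cdot N^{-8d}\le2/N<1.\tag{11}$$

This proves the probabilistic statement. The deterministic one is derived from (11) in the appendix. $\square$

The explicit construction uses the following result of Porat and Rothschild [15]. Let $q$ be prime, let $0<\delta<1-1/q$, and put

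$$H_q(\delta)=\delta\log_q\frac{q-1}{\delta}+(1-\delta)\log_q\frac1{1-\delta}.$$

If $K\le(1-H_q(\delta))n$, then a $K$-dimensional linear code in $\mathbb Z_q^n$ with minimum distance at least $\delta n$ can be constructed deterministically in time $O(nq^K)$.

Given $d\ge1$ and a prime $q\ge30d^2$, we take $\delta=1-1/(2d)$. Since $q\ge(2ed)^2$,

$$1-H_q(\delta)\ge\frac1{2d}-\frac{\log(2ed)}{2d\log q}\ge\frac1{4d}.$$

Put $K=\lceil\log_qN\rceil$ and $M=q^{5(d+1)}$, and let $n$ be the least multiple of $M$ with $n\ge4dK$. We obtain words $c_1,\dots,c_N\in\mathbb Z_q^n$, any two of which agree in at most $n/(2d)$ positions.

Let $\mathcal P$ be the space of polynomials of degree at most $d$ over $\mathbb Z_q$, and put $r=2(d+1)$. A *seed* is a tuple $(h_0,a_1,b_1,\dots,a_r,b_r)\in\mathcal P\times\mathbb Z_q^{2r}$. It defines polynomials $h_0,\dots,h_r\in\mathcal P$ through

$$h_t(z)=h_{t-1}(z)+a_t\,(1+b_tz+\dots+b_t^dz^d).\tag{12}$$

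There are exactly $M$ seeds. Assign them cyclically to the positions $i\in[1:n]$, and let $h_{i,0},\dots,h_{i,r}$ be the polynomials attached to position $i$.

**Proposition 4.** The matrix with rows indexed by $(i,t)\in[1:n]\times[0:r]$, columns indexed by $j\in[1:N]$, and entries

$$X_{(i,t),j}=h_{i,t}(c_j(i))\tag{13}$$

is $d$-irredundant. It has at most $(2d+3)\big(4d\lceil\log_qN\rceil+q^{5(d+1)}\big)$ rows.

*Proof.* For a uniformly random seed, (12) is a random walk on an expander, with steps given by the powering construction of [3]. The estimate for such walks that goes back to [1] yields

$$\mathbb P(h_0,\dots,h_r\in\mathcal P')\le q^{-d-2}\qquad\text{for all }\mathcal P'\subseteq\mathcal P\text{ with }|\mathcal P'|=|\mathcal P|/q.\tag{14}$$

A proof of (14) is included in the appendix.

Suppose that column $\ell$ is obtained by applying a map $g:\mathbb Z_q^T\to\mathbb Z_q$ to the columns in $T$, where $|T|\le d$ and $\ell\notin T$. Call $u\in\mathbb Z_q^{T\cup\{\ell\}}$ *separated* if $u_\ell\ne u_j$ for all $j\in T$. For such $u$, put

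$$\mathcal P_u=\big\{h\in\mathcal P:\ h(u_\ell)=g\big((h(u_j))_{j\in T}\big)\big\}.$$

Adding to $h$ the $q$ scalar multiples of $\prod_{j\in T}(z-u_j)$ leaves the values $h(u_j)$, $j\in T$, unchanged, while $h(u_\ell)$ runs through $\mathbb Z_q$. Hence $|\mathcal P_u|=|\mathcal P|/q$.

Call a seed *exceptional* if there is a separated $u$ such that all the polynomials of the seed lie in $\mathcal P_u$. By (14) and a union bound over at most $q^{d+1}$ vectors $u$, at most a fraction $1/q$ of the seeds are exceptional. All seeds are used equally often, so at most $n/q$ positions carry an exceptional seed.

On the other hand, $u(i):=(c_j(i))_{j\in T\cup\{\ell\}}$ is separated for at least $n-d\cdot n/(2d)=n/2$ positions $i$. At each of them, our supposition says that $h_{i,0},\dots,h_{i,r}\in\mathcal P_{u(i)}$, so the seed is exceptional. This is a contradiction, since $q>2$. $\square$

### 4.3 Recovery algorithm

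By Proposition 2, we could find $S$ by checking (5) for all sets of size at most $s$. To avoid this search, we first compute a short list of candidates from the digits of the active indices. Splitting the indices and then filtering a list is a known device in group testing [12, 14].

Put $D=\lceil\sqrt{\log N}\rceil$ and $Q=2^D$. Since $Q^D\ge N$, expansion in base $Q$ gives an injection $j\mapsto(\delta_1(j),\dots,\delta_D(j))$ from $[1:N]$ into $[1:Q]^D$.

**Proposition 5.** Let $X\in[0,1]^{m_1\times N}$ and $Y\in[0,1]^{m_2\times Q}$ be $(2s-1)$-irredundant. Sample $F\in\mathcal M_{s,N}$ at the rows of $X$ and at the points

$$\big(Y_{i,\delta_t(1)},\dots,Y_{i,\delta_t(N)}\big),\qquad i\in[1:m_2],\ t\in[1:D].\tag{15}$$

From these $m=m_1+Dm_2$ samples, the following algorithm returns $S$ in time $2^{O(Ds\log s)}m^2$.

1. For each $t$, regard the samples at the points (15) as samples at the rows of $Y$, and find the smallest set $S_t\subseteq[1:Q]$ that explains them.
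2. Form the list $\Lambda=\{j\in[1:N]:\delta_t(j)\in S_t\text{ for all }t\}$.
3. Return the smallest subset of $\Lambda$ that explains the samples at the rows of $X$.

*Proof.* Define $F_t(z)=F(z_{\delta_t(1)},\dots,z_{\delta_t(N)})$ for $z\in[0,1]^Q$. This function depends only on the variables in $\delta_t(S)$, and it is strictly increasing in each of them. Its values at the rows of $Y$ are the samples at the points (15). Proposition 2 therefore gives $S_t=\delta_t(S)$.

It follows that $S\subseteq\Lambda$ and $|\Lambda|\le s^D$. By Proposition 2 again, step 3 returns $S$.

The list is generated from $S_1\times\dots\times S_D$. Only sets of size at most $s$ are examined in steps 1 and 3, and there are at most $D(Q+1)^s+(s^D+1)^s$ of them. Each check of (5) costs $O(sm^2)$. $\square$

*Proof of Theorem 1 (i)–(iii).* Put $d=2s-1$ and assume that $L\ge70\log s$. Let $k$ be the largest positive integer for which

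$$7\kappa(k+2+\log d)\le L/2,\qquad\kappa=\min\{k,d\}.$$

It exists because $7(3+\log d)\le35\log s$. By maximality,

$$L<14\min\{k+1,d\}\,(k+3+\log d)\le140\,k\kappa+28\,\kappa\log s.$$

Thus either $k\kappa>L/280$ or $k\kappa\ge\kappa^2>(L/(56\log s))^2$. In both cases $k\kappa\ge c\gamma$.

Since $\log\log Q=\log D\ge L/2$, Proposition 3 applies with this $k$ both to $N$ columns and to $Q$ columns. It provides matrices $X$ and $Y$ with

$$m_1+Dm_2\le\frac{16d^2(\log N+D^2)}{k\kappa}+D+1\le C\,\frac{s^2\log N}{\gamma}.$$

Because $s\le(\log N)^{1/70}$, we have $m=\log^{O(1)}N$, and $Y$ can be computed deterministically in time $Q^{O(s)}=N^{o(1)}$. The matrix $X$ is either drawn at random or computed in time $N^{O(s)}$. Together with Proposition 5, this proves (i).

For (ii), we keep $Y$, noting that now $\gamma=L$, and we take $X$ from Proposition 4. Put $\rho=2^{L/(20s)}$, so that $\rho\ge s^{10}\ge256s^2$. Choose a prime $q\in[\rho/2,\rho]$. Then

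$$q\ge30d^2,\qquad q^{5(d+1)}\le\sqrt{\log N},\qquad\log q\ge\frac L{40s}.$$

Hence $X$ has $O(s^3\log N/L)$ rows. As $q^K\le qN$, it is computed in time $N\log^{O(1)}N$.

Finally, $Ds\log s\le2(\log N)^{1/2+1/35}$ in both cases, so (iii) follows from Proposition 5. $\square$

The proof of Proposition 2(a) uses only that $f$ is injective in each variable separately. With recovery by exhaustive search, the sample bounds in (i) and (ii) therefore remain valid when $f$ is increasing in some variables and decreasing in the others, with unknown directions.

### 4.4 Lower bounds

We give two bounds for irredundant matrices. The first combines conditional entropy with the distinct-sums argument behind the Hamming bound for linear codes.

The second uses a theorem of Alon [2]. If a real $N\times N$ matrix $B$ satisfies $|B_{\ell,\ell}|\ge1/2$ for all $\ell$ and $|B_{\ell,j}|\le\varepsilon$ for all $j\ne\ell$, where $1/(2\sqrt N)\le\varepsilon<1/4$, then

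$$\operatorname{rank}B\ge\frac{c\log N}{\varepsilon^2\log(1/\varepsilon)}.\tag{16}$$

**Proposition 6.** Let $X$ be a $d$-irredundant $m\times N$ matrix, where $d\ge1$ and $N>d^2$. Then

$$\log\frac N{2d}\le3m+\frac{16\,m\log m}{d^2}.\tag{17}$$

If in addition $\ln m<d/8$, then

$$m\ge c\,\frac{d^2\log N}{\log^2m\,\log d}.\tag{18}$$

*Proof.* Irredundancy forces $m\ge2$. To prove (17), put

$$a=\lfloor d/2\rfloor,\qquad w=\lceil(d-a)/2\rceil,\qquad\eta=\frac{\log m}{a+1}.$$

Then $a+2w-1\le d$, $d/4\le w\le d$, and $\eta\le2\log(m)/d$.

Let $\xi$ be a uniformly random row of $X$, and let $H$ denote Shannon entropy. There is a set $U$ of at most $a$ columns such that

$$H(\xi_j\mid\xi_U)\le\eta\qquad\text{for all }j.\tag{19}$$

Otherwise we could successively select $a+1$ columns, each raising the joint entropy by more than $\eta$. This would contradict $H(\xi)\le\log m$.

Partition the rows into classes according to their restriction to $U$. Within each class, list the values of column $j$ by nonincreasing frequency. Let $Z_j(i)\in\{1,2,\dots\}$ be the place of $X_{i,j}$ in the list for the class of row $i$. A value in place $z$ has relative frequency at most $1/z$, so (19) gives

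$$\sum_{i=1}^m\log Z_j(i)\le m\eta.$$

The vector $e_j=(\lfloor\log(Z_j(i))/\eta\rfloor)_{i\in[1:m]}$ thus has nonnegative integer entries with sum at most $m$. There are $\binom{2m}m\le4^m$ such vectors. Consequently, $e_j$ equals one fixed vector $e$ for all $j$ in a set $J\subseteq[1:N]\setminus U$ with $|J|\ge N/(2\cdot4^m)$.

We claim that the sums $\sum_{j\in A}Z_j$ are distinct as $A$ runs over the subsets of $J$ of size $w$. Suppose that $A\ne A'$ give the same sum, and pick $\ell\in A\setminus A'$. The set $T=(U\cup A\cup A')\setminus\{\ell\}$ has size at most $d$. Two rows that agree on $T$ lie in the same class and have the same $Z_j$ for all $j\in T$. By the equality of the sums, they have the same $Z_\ell$, hence the same entry in column $\ell$. This contradicts irredundancy and proves the claim.

The $i$th entry of each of these sums is a positive integer below $w\,2^{\eta(e(i)+1)}$. Therefore $\binom{|J|}w\le w^m2^{2\eta m}$, and so

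$$(|J|/w)^w\le w^m\,2^{2\eta m}.$$

The last inequality also holds trivially when $|J|<w$. Taking logarithms gives

$$\log\frac N{2d}\le2m+\frac{m\log w}w+\frac{2\eta m}w\le3m+\frac{16\,m\log m}{d^2},$$

which is (17).

To prove (18), put $\varepsilon=2\ln(m)/d$, so that $1/\sqrt N\le1/d\le\varepsilon<1/4$. Say that a column *separates* a pair of rows if its two entries differ.

Fix $\ell$, and start with the set of pairs separated by column $\ell$. As long as some other column separates more than a fraction $\varepsilon$ of the remaining pairs, delete the pairs that it separates. By irredundancy, some pair survives any $d$ such steps. However, $d$ steps would leave fewer than $m^2e^{-\varepsilon d}=1$ pairs. The process thus stops earlier, with a nonempty set $E_\ell$ of pairs. All of them are separated by column $\ell$, and at most a fraction $\varepsilon$ are separated by any other given column.

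Replace the distinct values in column $\ell$ by independent fair bits. Each pair of $E_\ell$ remains separated with probability $1/2$. Hence some entrywise function $v_\ell\in\{0,1\}^m$ of column $\ell$ separates at least half of $E_\ell$. Order each pair $(i,i')\in E_\ell$ so that $v_\ell(i)\ge v_\ell(i')$, and define

$$B_{\ell,j}=\frac1{|E_\ell|}\sum_{(i,i')\in E_\ell}\big(v_j(i)-v_j(i')\big).$$

Then $B_{\ell,\ell}\ge1/2$, and $|B_{\ell,j}|\le\varepsilon$ for $j\ne\ell$. Every row of $B$ is a linear combination of the $m$ vectors $(v_j(i))_{j\in[1:N]}$, so $\operatorname{rank}B\le m$. Now (16) gives (18). $\square$

*Proof of Theorem 1 (iv).* By Proposition 2(b), a successful scheme with $m$ points is $d$-irredundant for $d=s-1\ge s/2$. Since $N\ge s^2$, we have $N/(2d)\ge\max\{2,\sqrt N/2\}\ge N^{1/4}$. Thus (17) yields

$$\log N\le12m+\frac{256\,m\log m}{s^2}.\tag{20}$$

Suppose that $L\ge s^2$. If $m\ge\log N$, then (7) is immediate. Otherwise $\log m\le L$, and (20) gives $\log N\le268\,mL/s^2$, which is (7).

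For (8), put $\lambda=\log(s\log N)$. We may assume that $m\le s^2\log N$, so that $\log m\le2\lambda$. If $\ln m<d/8$, then (8) follows from (18). Otherwise $s\le32\lambda$, and (20) gives $\log N\le Cm\lambda^2/s^2$, which again implies (8). $\square$

## References

[1] M. Ajtai, J. Komlós, and E. Szemerédi. *Deterministic simulation in LOGSPACE.* Proceedings of STOC (1987): 132–140.

[2] N. Alon. *Perturbed identity matrices have high rank: proof and applications.* Combinatorics, Probability and Computing 18 (2009): 3–15.

[3] N. Alon, O. Goldreich, J. Håstad, and R. Peralta. *Simple constructions of almost k-wise independent random variables.* Random Structures and Algorithms 3.3 (1992): 289–304.

[4] N. Alon, D. Moshkovitz, and S. Safra. *Algorithmic construction of sets for k-restrictions.* ACM Transactions on Algorithms 2.2 (2006): 153–177.

[5] P. Damaschke. *Adaptive versus nonadaptive attribute-efficient learning.* Machine Learning 41 (2000): 197–215.

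[6] J. Demetrovics, G. O. H. Katona, D. Miklós, O. Seleznjev, and B. Thalheim. *Asymptotic properties of keys and functional dependencies in random databases.* Theoretical Computer Science 190.2 (1998): 151–166.

[7] R. DeVore, G. Petrova, and P. Wojtaszczyk. *Approximation of functions of few variables in high dimensions.* Constructive Approximation 33.1 (2011): 125–143.

[8] A. G. D'yachkov and V. V. Rykov. *Bounds on the length of disjunctive codes.* Problemy Peredachi Informatsii 18.3 (1982): 7–13.

[9] S. Foucart. *Sampling schemes and recovery algorithms for functions of few coordinate variables.* Journal of Complexity 58 (2020): 101457.

[10] Z. Füredi. *On r-cover-free families.* Journal of Combinatorial Theory, Series A 73.1 (1996): 172–173.

[11] D. Gamarnik and J. Gaudio. *Sparse high-dimensional isotonic regression.* Proceedings of NeurIPS (2019), arXiv:1907.01715.

[12] P. Indyk, H. Q. Ngo, and A. Rudra. *Efficiently decodable non-adaptive group testing.* Proceedings of SODA (2010): 1126–1142.

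[13] W. H. Kautz and R. C. Singleton. *Nonrandom binary superimposed codes.* IEEE Trans. Info. Theory 10.4 (1964): 363–377.

[14] H. Q. Ngo, E. Porat, and A. Rudra. *Efficiently decodable error-correcting list disjunct matrices and applications.* Proceedings of ICALP (2011): 557–568.

[15] E. Porat and A. Rothschild. *Explicit nonadaptive combinatorial group testing schemes.* IEEE Trans. Info. Theory 57.12 (2011): 7982–7989.

[16] H.-P. Wang, R. Gabrys, and A. Vardy. *Tropical group testing.* IEEE Trans. Info. Theory 69.9 (2023): 6098–6120.

## Appendix

We supply the three arguments deferred from Section 4.

*Proof of Proposition 2.* (a) The active set $S$ explains the samples. Suppose that a set $T$ with $|T|\le s$ also explains them, and that there exists $\ell\in S\setminus T$. The set $(S\cup T)\setminus\{\ell\}$ has size at most $2s-1$, so two rows agree on it and differ at $\ell$. Their samples are equal, because the rows agree on $T$. Their samples are also different, because the rows differ in exactly one active coordinate. This contradiction shows that $S\subseteq T$. Hence $S$ is the unique smallest explaining set, and it is determined by the samples.

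(b) Suppose that column $\ell$ is an entrywise function of the columns in $T$, where $|T|\le s-1$ and $\ell\notin T$. Choose positive coefficients $\alpha_j$, avoiding finitely many hyperplanes, so that $F(x)=\sum_{j\in T}\alpha_jx_j$ takes equal values at two rows only if they agree on $T$. Such rows also agree at $\ell$.

For small $\varepsilon>0$, the function $G(x)=F(x)+\varepsilon x_\ell$ therefore orders the rows exactly as $F$ does, ties included. Thus there is an increasing piecewise linear bijection $\varphi$ of $\mathbb R$ with $\varphi(G(x^{(i)}))=F(x^{(i)})$ for all $i$. The functions $F$ and $\varphi\circ G$ belong to $\mathcal M_{s,N}$ and have the same samples, but their active sets are $T$ and $T\cup\{\ell\}$. $\square$

*The deterministic part of Proposition 3.* Fix the entries of $X$ one at a time, each time minimizing the conditional expectation of the number of events that occur. This expectation starts below 1 by (11) and never increases, so no event occurs in the end.

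There are $N^{O(d)}$ events, and it remains to compute their conditional probabilities. The rows stay independent when some entries are fixed. For $\mathcal B_{T,\ell,g}$, let $\alpha_i$ be the conditional probability that $X_{i,\ell}=0$. Let $\beta_i$ be the conditional probability that $X_{i,\ell}\ne0$ and row $i$ meets the requirement of the event. Both are found by listing $(q+1)^{d+1}$ words.

The conditional probability of $\mathcal B_{T,\ell,g}$ is then the sum of the coefficients of degree at least $pm/2$ in $\prod_i(\alpha_i+\beta_iz)$. That of $\mathcal A_\ell$ is the sum of the coefficients of degree below $pm/2$ in $\prod_i(\alpha_i+(1-\alpha_i)z)$. By (9), both $q$ and $m$ are $\log^{O(1)}N$, so the total time is $N^{O(d)}$. $\square$

*Proof of (14).* Identify $\mathcal P$ with $\mathbb Z_q^{d+1}$, equipped with the uniform probability measure, and let $W$ be the transition operator of (12). The characters form an orthonormal eigenbasis of $W$. Averaging first over $a_t$ shows that the character indexed by $\zeta\in\mathbb Z_q^{d+1}$ has eigenvalue

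$$\frac1q\,\big|\{b\in\mathbb Z_q:\ \zeta_0+\zeta_1b+\dots+\zeta_db^d=0\}\big|.$$

This equals 1 for $\zeta=0$ and lies in $[0,d/q]$ otherwise. Hence $\|W-W_0\|\le d/q$, where $W_0$ is the orthogonal projection onto the constants.

Let $\Pi$ denote multiplication by $\mathbb 1_{\mathcal P'}$. Since $\|\Pi W_0\Pi\|=1/q$, we get $\|\Pi W\Pi\|\le(d+1)/q\le q^{-1/2}$. As $h_0$ is uniform,

$$\mathbb P(h_0,\dots,h_r\in\mathcal P')=\big\langle\mathbb 1_{\mathcal P'},(\Pi W\Pi)^r\mathbb 1_{\mathcal P'}\big\rangle\le q^{-1-r/2}=q^{-d-2}.\qquad\square$$
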